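# The Memory Cost of Instance-Optimal Private Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $D=(x_1,\dots,x_n)\in\{0,\dots,U\}^n$ hold the totals of $n$ users, and let $m(D)=\max\{1,x_1,\dots,x_n\}$. Recent work found the least ratio $\rho$ for which an $(\varepsilon,\delta)$-differentially private mechanism can estimate $\sum_i x_i$ within $\rho\,m(D)/\varepsilon$. For $\delta>0$ it also gave an error bound that holds on every execution. We determine the memory these guarantees require when the totals arrive in interleaved pieces.

Suppose $0<\varepsilon\le1$, $0\le\delta\le\varepsilon^2/10$ and $1\le\rho\le U/320$. At failure probability at most $1/3$, a $p$-pass algorithm with $s$ bits must have
$$ps\ \ge\ \Omega(\varepsilon n/\rho^2)-O(\log n),$$
even without deletions. At failure probability zero, a one-pass algorithm that supports deletions must have
$$s\ \ge\ \Omega(\varepsilon n/\rho)-O(\log n).$$
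One-pass algorithms match the first bound for positive failure probability, and the second for $\delta>0$. They do so up to polylogarithmic factors, once $\rho$ exceeds a constant multiple of the corresponding rate known for unrestricted memory. For suitable constant parameters, privacy raises the memory needed to count events from logarithmic to linear in the stream length.

## 1 Introduction

One counter maintains a sum exactly. Worst-case privacy does not change this: if each user contributes at most $U$, it suffices to add Laplace noise of scale $U/\varepsilon$ at the end [DMNS06]. Instance-optimal mechanisms aim for more. They estimate $S(D)=\sum_i x_i$ with error proportional to $m(D)$, which may be far below $U$.

The manuscript [Rate26] settles the best proportionality factor. Write
$$L_U=1+\lceil\log_2U\rceil,\qquad A=1+\log\frac{L_U}{\beta},\qquad B=1+\log\Big(1+\frac{e^\varepsilon-1}{\delta}\Big),$$
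with $B=\infty$ when $\delta=0$. Under its hypotheses, the optimal error at failure probability $\beta$ is $\Theta(\min\{A,B\})\,m(D)/\varepsilon$. For $\delta>0$, error $O(B)\,m(D)/\varepsilon$ can be guaranteed on every execution.

That mechanism receives each $x_i$ whole. It then needs only a histogram of dyadic scales and one clipped sum per scale, which fit in polylogarithmic space. In contribution-bounding applications [AKMV19], however, $x_i$ is the total of many events, mixed with the events of other users. We ask how much of the theorem survives when the events cannot first be aggregated by user.

An *update* $(i,c)\in[n]\times\mathbb Z$ adds $c$ to $x_i$, and is a *deletion* if $c<0$. A *stream* is a sequence of updates that starts from zero and keeps every total in $\{0,\dots,U\}$. Its database $D$ is the final vector. Two streams are adjacent if they agree after the updates of one user are erased from both.

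An algorithm *uses $s$ bits* if it retains at most $s$ bits between updates. It is *private* if its single final output is $(\varepsilon,\delta)$-differentially private; its memory need not be. It has *ratio $\rho$ at failure probability $\beta$* if, on every stream,
$$\Pr\big[\,|\text{output}-S(D)|\le \rho\,m(D)/\varepsilon\,\big]\ge1-\beta .$$

### 1.1 Our results

Both theorems assume
$$n,U\ge2,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon^2/10. \tag{1}$$
This contains the parameter range of [Rate26]. The constants $c,C>0$ are universal.

**Theorem 1.1 (Positive failure probability).** *Assume (1), and let $0<\beta\le1/3$.*

*(a) If $1\le\rho\le U/320$, every private $p$-pass algorithm with $s$ bits and ratio $\rho$ at failure probability $\beta$ satisfies*
$$ps\ge c\,\varepsilon n/\rho^2-C\log n .$$
*This holds even if every increment equals one.*

*(b) If $\rho\ge C\min\{A,B\}$, there is a private one-pass algorithm that supports deletions, has ratio $\rho$ at failure probability $\beta$, and uses $(1+\varepsilon n/\rho^2)\operatorname{polylog}(nU/(\varepsilon\beta))$ bits.*

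**Theorem 1.2 (Deterministic error).** *Assume (1).*

*(a) If $1\le\rho\le U/320$, every private one-pass algorithm with $s$ bits that supports deletions and has ratio $\rho$ at failure probability zero satisfies*
$$s\ge c\,\varepsilon n/\rho-C\log n .$$
*This holds even if each user has at most two updates.*

*(b) If $\delta>0$ and $\rho\ge CB$, there is a private one-pass algorithm that supports deletions, has ratio $\rho$ on every execution, and uses $(1+\varepsilon n/\rho)\operatorname{polylog}(nU/(\varepsilon\delta))$ bits.*

Some upper limit on $\rho$ is needed in the lower bounds, because one noisy counter has ratio $U\log(1/\beta)$. For $U\ge320\varepsilon n$, $\varepsilon n\ge1$, and up to polylogarithmic factors, the theorems say the following.

- The rate of [Rate26] costs $\varepsilon n$ bits.
- With polylogarithmic memory, the best ratio is $\sqrt{\varepsilon n}$.
- With polylogarithmic memory, one pass, deletions and deterministic error, the best ratio is $\varepsilon n$. The constant output zero already attains this.

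For a concrete separation, take $\varepsilon=1$, $\beta=1/3$, and a constant $U$ so large that $\rho=U/320\ge CA$. The task is to count at most $N=Un$ unit events with error $O(m(D))$. Without privacy, $O(\log N)$ bits suffice. With privacy the task is still solvable, but it needs $\Omega(N)$ bits in any constant number of passes.

### 1.2 Relation to prior work

Summation with error governed by the largest entry is studied in [HLY21, DY23, DLF+24, Rate26]. Those mechanisms are given each user's total. We know of no earlier memory lower bound for this objective.

Dinur, Stemmer, Woodruff and Zhou [DSWZ23] separated private from non-private memory under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] gave the first unconditional separation and identified contribution capping as its cause. They prove an $N^{1/3-o(1)}$ bound for a promise version of distinct counting, under continual release and with deletions. Theorem 1.1 concerns a different task. It gives a separation linear in $N$, with one release, no deletions and any constant number of passes. Its proof reduces from multi-party disjointness, following the route of [AMS99] for frequency moments.

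Indyk, Narayanan and Woodruff [INW22] studied non-private point queries that must never underestimate, or never overestimate. They showed that certainty can be incompatible with the space bound of CountSketch. Theorem 1.2(a) is an effect of the same kind: privacy and deterministic accuracy together yield a one-sided test. We prove the bound for this test directly.

General methods for making an approximation algorithm private calibrate the noise to its approximation error [BGMZ23, Tět24]. Our analysis instead bounds the conditional mean and second moment of one user's influence, and this yields the factor $\varepsilon$ in the memory bounds. The construction combines several known ingredients:

- thresholded histograms of dyadic scales [KV18, DLF+24];
- amplification by sampling [KLN+11];
- sketches of nested samples [IW05];
- randomized telescoping [RG15].

### 1.3 Proof ideas

A private algorithm must partly ignore a few users with large totals. An accurate one must count everybody when all totals are small. Comparing the output with the exact sum therefore tests for large totals, and communication lower bounds apply. Under deterministic error this test has no false positives. The inputs sharing a memory state must then satisfy a geometric separation property, which forces them to be sparse.

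For the upper bounds, we do not try to find every user who should be clipped. We find a random sample of them and over-correct, so that each user is clipped in expectation. Smooth noise hides the remaining fluctuation at a second-order cost.

**Organization.** Section 2 collects tools, and Section 3 explains the two trade-offs. Sections 4.1–4.4 prove the upper bounds. Sections 4.5 and 4.6 prove the lower bounds and do not depend on the earlier subsections.

## 2 Preliminaries

**Conventions.** Logarithms are natural unless a base is shown. Write $x_{[1]}\ge\dots\ge x_{[n]}$ for the sorted totals, $S_k(D)$ for the sum of the largest $\min\{k,n\}$ of them, and $N(\theta)=\#\{i:x_i>\theta\}$.

In the lower bounds, the algorithm may consult a secret random string and the position of the current update free of charge. In the upper bounds, all stored randomness is charged. Noise is sampled exactly after the last update, as in [Rate26]. We do not optimize time.

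**Privacy tools.** A mechanism is $(\varepsilon,\delta)$-private if its output laws on adjacent inputs satisfy $\mathsf P(E)\le e^\varepsilon\mathsf P'(E)+\delta$ for every event $E$. For inputs $k$ adjacency steps apart, this gives
$$\mathsf P(E)\le e^{k\varepsilon}\big(\mathsf P'(E)+k\delta\big). \tag{2}$$
Changing every output law by at most $\kappa$ in total variation increases $\delta$ by at most $(1+e^\varepsilon)\kappa$. In adaptive composition the parameters add. If the second stage satisfies its privacy inequality only outside a set of first-stage outputs of probability $\kappa$, then $\kappa$ is added to $\delta$.

**Concentration.** A sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies the Chernoff bounds
$$\Pr[Y\ge v]\le2^{-v}\quad(v\ge6\mu),\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8}.$$
Now consider a sum of at most $K$ independent centered variables in $[-a,a]$, with total variance $V$. Except with probability $2e^{-\Gamma}$, its magnitude is at most $a\sqrt{2K\Gamma}$ (Hoeffding). With the same exceptional probability, it is $O(\sqrt{V\Gamma}+a\Gamma)$ (Bernstein).

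**Sketches.** An AMS sketch [AMS99] keeps $O(\Gamma)$ randomly signed sums of a vector $y$. Except with probability $e^{-\Gamma}$, it returns a number in $[\|y\|_2,2\|y\|_2]$.

A CountSketch [CCF02] has $\Gamma$ rows of $W$ counters. In each row, every coordinate is added, with a random sign, to a random counter. The estimate of a coordinate is the median, over rows, of its counter times its sign.

We use two further published results.

**Fact 2.1 (Disjointness [Gro09, Jay09]).** *Suppose $P\ge2$ players hold subsets of $[d]$. The sets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. Deciding which case holds with error $1/3$ requires $\Omega(d/P)$ bits of blackboard communication.*

Public randomness reduces this cost by at most $O(\log(dP))$ [New91].

**Fact 2.2 (Generator [Nis92]).** *For $s\ge\log_2 n$, a seed of $O(s\log n)$ bits generates $n$ blocks of $s$ bits, each computable in space $O(s\log n)$. Replacing uniform blocks by these changes the acceptance probability of any read-once branching program of width $2^s$, reading the blocks in order, by at most $2^{-s}$.*

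## 3 Overview

**Why the factor $\varepsilon$ appears.** By (2), a team of $\lfloor1/\varepsilon\rfloor$ users is protected as one user would be at constant privacy. Both lower bounds therefore work with about $\varepsilon n$ teams. A team whose members have totals of order $\rho$ is detectable from the output. Detection with two-sided error costs about $\varepsilon n/\rho^2$ bits. Detection without false positives, in one pass with deletions, costs about $\varepsilon n/\rho$ bits.

**Clipping a sample.** Ignore logarithms, and let $t\approx\rho\,m(D)$. Sample users at the rates $4^l\varepsilon$, and sketch each sample with about $\varepsilon n/\rho^2$ counters. Level $l$ then estimates each sampled total to within $2^lt$.

A telescoping estimator combines the levels. One user changes it by a random amount $\Delta$ with $|\mathbb E\Delta|=O(t)$ and $\mathbb E\Delta^2=O(t^2/\varepsilon)$. For logistic noise of scale $\sigma$, the privacy loss is at most of order
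$$\frac{|\mathbb E\Delta|}{\sigma}+\frac{\mathbb E\Delta^2}{\sigma^2}.$$
This is $O(\varepsilon)$ for $\sigma=\Theta(t/\varepsilon)$, although $\Delta$ itself can be of order $\sigma$. A separate stage chooses $t$ privately, so that the calculation applies to every database.

**Removing failures.** The average total of any group of users is a certain lower bound on $m(D)$. About $\varepsilon n/\rho$ group averages suffice to certify the error of the estimate. We project onto the certified interval, which rarely changes the output.

## 4 Proof of the Main Theorems

### 4.1 Scope and parameters

In Sections 4.1–4.3, fix $0<\varepsilon\le1$, $0<\delta\le\beta\le1/3$, and an integer $g\in[n]$. For now, each user has an independent block of random bits that may be read for free. Lemma 4.6 removes this assumption. All counters are linear in the stream, so the output law depends only on $D$. It thus suffices to prove privacy for databases that differ in one coordinate.

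Define the following parameters.

- $\Gamma$ is the least odd integer at least $C_1\log(nU/(\varepsilon\delta))$, for a large universal $C_1$.
- $q$ is the least member of $\{1,1/4,1/16,\dots\}$ that is at least $\min\{1,\Gamma^5\varepsilon\}$.
- $w$ is the least power of two at least $qn/g+\Gamma^8$.
- $W$ is the least power of two at least $\Gamma^8w$.

Also put
$$L=\lceil\log_2(2\sqrt g\,U)\rceil,\qquad T=\log\min\{100/\delta,\ 100L/\beta\},\qquad k=\lceil T/\varepsilon\rceil .$$
Then $\varepsilon\le q\le4\Gamma^5\varepsilon$, and either $q=1$ or $q\ge\Gamma^5\varepsilon$. Moreover $L\le\Gamma$ and $\log(100/\beta)\le T\le\log(100/\delta)\le\Gamma/16$.

Call an event *rare* if its probability is at most $(n\Gamma)^{O(1)}e^{-\Omega(\Gamma)}$, with constants independent of $C_1$. For large $C_1$, all the rare events used for a given database, user and threshold have total probability at most $\delta/100$.

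A threshold $t\in\{1,2,4,\dots,2^L\}$ is *safe* for $D$ if
$$N(t)\le\frac{5\Gamma^2}{\varepsilon},\qquad \sum_i\min\{x_i,t\}^2\le\frac{9\Gamma w t^2}{q}. \tag{3}$$

### 4.2 Private selection of a safe threshold

Put $\alpha=\varepsilon/(4q)$, $\tau=2T/\alpha$ and $\bar\tau=(2/\alpha)\log(100/\delta)$.

> **ScaleSelect.**
> **Input:** A stream. **Output:** A threshold $t$.
> **Guarantee:** $(\varepsilon/2,\delta/10)$-privacy, and safety outside a rare event.
> 1. Independently place each user, with probability $q$, in a uniformly random one of $w$ buckets. Deal the users of each bucket cyclically, in increasing order, into $\Gamma$ cells.
> 2. For each cell keep its size, its total and an AMS sketch. Let $v_b$ be the largest norm estimate in bucket $b$. Put $z_b=\min\{L,\lceil\log_2\max\{1,v_b\}\rceil\}$.
> 3. For each $z\in[L]$, add to $G_z=\#\{b:z_b=z\}$ independent Laplace noise of scale $2/\alpha$, clamped to $[-\bar\tau,\bar\tau]$.
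> 4. Return $t=2^z$ for the largest $z$ whose noisy count exceeds $\tau$. If there is none, return $t=1$.

Let $\nu$ be the maximum of $1$ and the Euclidean norms of the cells.

**Lemma 4.1 (Threshold guarantee).** *ScaleSelect is $(\varepsilon/2,\delta/10)$-private. Outside a rare event, every cell has at most $g$ users, and $t$ is safe for $D$ and for all its neighbors. Outside a further event of probability $\beta/50$,*
$$t\le4\nu,\qquad \sum_{i:x_i>t}x_i=O\big(S_k(D)+T\nu/\varepsilon\big). \tag{4}$$

*Proof.* **Privacy.** Let $D,D'$ differ at user $u$, and fix the blocks of the other users. Changing $x_u$, or removing $u$ from its bucket, changes only one $z_b$. Hence at most two counts change, each by one. Clamping alters the noise on those two counts with probability at most $\delta/50$.

Let $\mathsf P_1,\mathsf P_1'$ be the output laws on $D,D'$ given that $u$ is placed. Let $\mathsf P_0$ be their common law given that it is not. The Laplace mechanism gives, on every event,
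$$\mathsf P_1\le e^\alpha\min\{\mathsf P_0,\mathsf P_1'\}+\delta/10\le \mathsf P_1'+(e^\alpha-1)\min\{\mathsf P_0,\mathsf P_1'\}+\delta/10 .$$
Mix with weights $q$ and $1-q$. This gives $\mathsf P\le(1+q(e^\alpha-1))\mathsf P'+\delta/10$, and $q(e^\alpha-1)\le\varepsilon/2$.

**Safety.** Each bucket has expected size at most $g$. Outside a rare event, every bucket therefore has at most $g\Gamma$ users, every cell has at most $g$, and all norm estimates are accurate. In particular $v_b\le2^L$.

Write $R(\theta)=\#\{b:v_b>\theta\}$. Every scale above the selected one has count at most $2\bar\tau$, so
$$R(t)\le2\bar\tau L\le\Gamma^2q/\varepsilon\le w/8. \tag{5}$$

For an integer $j\le\min\{w,qn\}$, reveal the placements of the largest $j/q$ users one at a time. While fewer than $w/2$ buckets are occupied, each user occupies a new bucket with probability at least $q/2$. These users thus occupy more than $j/4$ buckets, except with probability $e^{-j/16}$.

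Fix an integer $j_0\le w$ and take a union bound over $j\ge j_0$. Except with probability $17e^{-j_0/16}$,
$$N(\theta)<\max\{4R(\theta),j_0\}/q\qquad\text{for all }\theta\ge t. \tag{6}$$
Indeed, a violation at $j=\max\{4R(\theta),j_0\}\le w$ would give $R(\theta)>j/4\ge R(\theta)$. With $j_0=\Gamma$, equations (5) and (6) give $N(t)\le4\Gamma^2/\varepsilon$.

Next, consider any dyadic $\theta\le2^L$ with $\sum_i\min\{x_i,\theta\}^2>8\Gamma w\theta^2/q$. By the Chernoff bound, outside a rare event every bucket has squared norm greater than $4\Gamma\theta^2$. Each bucket then has a cell of norm greater than $\theta$, so $R(\theta)=w$. By (5), $t$ is not such a threshold.

We have proved (3) with constants $4$ and $8$. The remaining slack absorbs a change in one coordinate.

**Clipped mass.** Except with probability $\beta/100$, all noises have magnitude at most $\tau$. Then either $t=1$ or the selected scale is occupied, so $t\le4\nu$. Each higher scale contains at most $2\tau$ buckets. Summing over dyadic $\theta$ gives
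$$\sum_{\theta\ge t}\theta R(\theta)\le\sum_{b:v_b>t}2^{z_b}\le16\tau\nu .$$

Apply (6) with $j_0=\lceil16\log(1700/\beta)\rceil$, at a further cost of $\beta/100$. For $k_0=j_0/q$, it implies $N(\theta)\le4R(\theta)/q+\min\{N(\theta),k_0\}$. Therefore
$$\sum_{i:x_i>t}x_i\le2\sum_{\theta\ge t}\theta N(\theta)\le\frac{128\tau\nu}{q}+4S_{k_0}(D).$$
Since $\tau/q=8T/\varepsilon$ and $k_0=O(k)$, this proves (4). ∎

### 4.3 Clipping a sample

Let $J$ be the largest integer with $4^J\le\min\{1/q,w\}$; thus $J+1\le\Gamma$. For $0\le l\le J$, put
$$q_l=4^lq,\qquad t_l=2^lt,\qquad \eta_l=t_l/\Gamma^2.$$
Draw nested samples $V_0\subseteq\dots\subseteq V_J$, independently across users, with $\Pr[i\in V_l]=q_l$. Define
$$c_{i,0}=\frac{\mathbf 1[i\in V_0]}{q_0},\qquad c_{i,l}=\frac{\mathbf 1[i\in V_l]}{q_l}-\frac{\mathbf 1[i\in V_{l-1}]}{q_{l-1}}\quad(l\ge1).$$
These coefficients vanish outside $V_l$ and satisfy $|c_{i,l}|\le3/q_l$. For $l\ge1$, they are independent and centered given $V_l$.

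> **SampledClip.**
> **Input:** A stream, and a threshold $t$ supplied after it ends. **Output:** An estimate of $S(D)$.
> **Guarantee:** Privacy and accuracy at safe thresholds, as in Lemma 4.4.
> 1. Keep the total of $V_J$. For each $l$, keep an independent CountSketch of the users in $V_l$, with $\Gamma$ rows and width $W$.
> 2. Let $\hat x_{i,l}$ be its estimate of $x_i$, and compute
> $$X_t=\frac1{q_J}\sum_{i\in V_J}x_i-\sum_{l=0}^J\sum_{i\in V_l}c_{i,l}\,(\hat x_{i,l}-2t_l)_+ .$$
> 3. Return $X_t+Z$, where $Z$ has density $f(y)=(4\sigma)^{-1}\operatorname{sech}^2(y/(2\sigma))$ and $\sigma=100t/\varepsilon$.

Let $H=\{i:x_i>t\}$. In each row at level $l$, multiply the sign of $i$ by the contribution of $V_l\setminus\{i\}$ to the counter of $i$. Let $\xi_{i,l}$ be the median of these values. It is defined for every $i$, and depends neither on $x_i$ nor on which samples contain $i$. For $i\in V_l$ we have $\hat x_{i,l}=x_i+\xi_{i,l}$.

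**Lemma 4.2 (Sketch errors).** *Let $t$ be safe for $D$, and put $K_l=30\Gamma^2q_l/\varepsilon$. Outside a rare event, the following hold at every level.*

1. *$|H\cap V_l|\le K_l\le W/100$.*
2. *No counter receives more than $\Gamma$ members of $H\cap V_l$.*
3. *$|\xi_{i,l}|\le\eta_l$ for every $i$.*

*Proof.* The first claim follows from (3), the Chernoff bound and $K_l\le120\Gamma^7w$. Given it, the second is another Chernoff bound.

Likewise, outside a rare event, $\sum_{i\in V_l\setminus H}x_i^2\le54\Gamma wt_l^2$. In one row, $i$ collides with another member of $H\cap V_l$ with probability at most $1/100$. The contribution of $V_l\setminus H$ is centered and has variance at most $54\Gamma wt_l^2/W\le\eta_l^2/100$. The row error thus exceeds $\eta_l$ with probability at most $1/50$. Taking the median of independent rows proves the third claim. ∎

Let $\bar\xi_{i,l}$ be $\xi_{i,l}$ clamped to $[-\eta_l,\eta_l]$. Define
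$$y_{i,l}=\min\{x_i,\ 2t_l-\bar\xi_{i,l}\},\qquad Y=\sum_{l,i}c_{i,l}\,y_{i,l}.$$
Then $0\le y_{i,l}\le3t_l$, and $y_{i,l}=x_i$ for $i\notin H$. Since $\sum_lc_{i,l}=\mathbf 1[i\in V_J]/q_J$, Lemma 4.2 shows that $X_t=Y$ outside a rare event.

Fix a user $u$. A superscript $0$ denotes the same quantities with $x_u$ set to zero. Note that $Y^0$ does not depend on the block of $u$. Write $\Delta=Y-Y^0$, and let $\mathbb E_u$ average over that block alone.

**Lemma 4.3 (Influence of one user).** *Let $t$ be safe for $D$. Outside a rare event determined by the other users' blocks,*
$$|\Delta|\le30t/\varepsilon\ \text{ always},\qquad \mathbb E_u\Delta^2\le900t^2/\varepsilon,\qquad |\mathbb E_u\Delta|\le4t .$$

*Proof.* Assume the first two conclusions of Lemma 4.2 for the users other than $u$. We have
$$\Delta=\sum_lc_{u,l}\,y_{u,l}+\sum_l\sum_{i\in H\setminus\{u\}}c_{i,l}\,(y_{i,l}-y^0_{i,l}). \tag{7}$$
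Level $l$ contributes only if $u\in V_l$. Its first term is then at most $9t_l/q_l$ in magnitude. Its second involves only the at most $\Gamma^2$ members of $H\cap V_l$ that share a counter with $u$. Each of these contributes at most $6\eta_l/q_l$.

If $l(u)$ is the first level containing $u$, it follows that
$$|\Delta|\le15\sum_{l\ge l(u)}\frac{t_l}{q_l}\le30\cdot2^{-l(u)}\frac tq .$$
This proves the first bound and gives $\mathbb E_u\Delta^2\le900(J+1)t^2/q$. Either $q=1$ and $J=0$, or $q\ge\Gamma^5\varepsilon$. The second bound follows in both cases.

For the mean, $y_{u,l}$ is independent of which samples contain $u$. Also $\mathbb E_uc_{u,0}=1$, while $\mathbb E_uc_{u,l}=0$ for $l\ge1$. Hence the first sum in (7) has mean in $[0,3t]$.

Put $\mu_{i,l}=\mathbb E_u(y_{i,l}-y^0_{i,l})$. User $u$ belongs to $V_l$ and shares a counter with $i$ with probability at most $q_l\Gamma/W$. Therefore
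$$|c_{i,l}\mu_{i,l}|\le\frac{6t_l}{\Gamma W}.$$
There are at most $W$ nonzero terms per level, so level zero contributes at most $6t/\Gamma$.

For $l\ge1$, condition on $V_l\setminus\{u\}$ and on the other users' counter choices and signs at that level. This fixes the $\mu_{i,l}$ and leaves the coefficients independent and centered. By Hoeffding's inequality, outside a rare event the level contributes at most $6t_l\sqrt{2/(\Gamma W)}$ in magnitude. Finally $\sum_lt_l\le2\sqrt w\,t$, so the second sum in (7) has mean of magnitude at most $t$. ∎

**Lemma 4.4 (Release at a safe threshold).** *If $t$ is safe for adjacent $D,D'$, the output laws of SampledClip satisfy $\mathsf P\le e^{\varepsilon/2}\mathsf P'+3\delta/100$. If $t$ is safe for $D$, then outside a rare event*
$$|X_t-S(D)|=O\Big(\sum_{i\in H}x_i+t/\varepsilon\Big).$$

*Proof.* **Privacy.** Direct differentiation gives $|f'|\le f/\sigma$ and $|f''|\le f/\sigma^2$. For $|\Delta|\le0.3\sigma$, Taylor's theorem yields
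$$|f(y-\Delta)-f(y)+\Delta f'(y)|\le\Delta^2f(y)/\sigma^2 .$$
Let $u$ be the coordinate in which $D,D'$ differ. Outside the rare event of Lemma 4.3, for every $y$,
$$\left|\frac{\mathbb E_uf(y-Y)}{f(y-Y^0)}-1\right|\le\frac{4t}{\sigma}+\frac{900t^2}{\varepsilon\sigma^2}=0.13\,\varepsilon .$$
The conditional densities of $Y+Z$ and $Y^0+Z$ are thus within a factor $e^{\varepsilon/4}$ of each other. The same holds for $D'$, with the same $Y^0$. Chaining the two comparisons, and accounting for the rare events including $X_t\ne Y$, proves the privacy claim.

**Accuracy.** Write
$$Y=\frac1{q_J}\sum_{i\in V_J\setminus H}x_i+\sum_l\sum_{i\in H}c_{i,l}\,y_{i,l}. \tag{8}$$
If $q=1$, the claim follows from $0\le y_{i,0}\le x_i$. Assume $q\ge\Gamma^5\varepsilon$. Each estimate below holds outside a rare event.

The first term in (8) has mean $\sum_{i\notin H}x_i$ and is exact if $q_J=1$. Otherwise $q_J>wq/4$. By (3), its variance is then at most $36\Gamma t^2/q^2$, and its summands are at most $t/q$. Bernstein's inequality bounds its deviation by $O(\Gamma t/q)=O(t/\varepsilon)$.

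In the second term, level zero is nonnegative and at most
$$\frac{3t}q|H\cap V_0|\le\frac{3t}q\,(6q|H|+\Gamma)\le18\sum_{i\in H}x_i+\frac{3t}\varepsilon .$$
For $l\ge1$, condition on $V_l$ and its sketch. Hoeffding's inequality bounds the magnitude of that level by
$$\frac{9t_l}{q_l}\sqrt{2K_l\Gamma}=9t\sqrt{\frac{60\Gamma^3}{q\varepsilon}}\le\frac{70t}{\Gamma\varepsilon}.$$
Summing over at most $\Gamma$ levels completes the proof. ∎

Run both procedures on the same stream with independent randomness, and pass the selected threshold to SampledClip. Call the result **SketchSum**.

**Lemma 4.5 (Combined guarantee).** *SketchSum is $(\varepsilon,\delta/4)$-private. Its counters occupy $(1+\varepsilon n/g)\operatorname{poly}(\Gamma)$ bits. With probability at least $1-\beta/2$, every cell has at most $g$ users and the error is*
$$O\big(S_k(D)+T\nu/\varepsilon\big). \tag{9}$$

*Proof.* Compose Lemmas 4.1 and 4.4, charging unsafe thresholds to $\delta$. For accuracy, combine those lemmas with $\Pr[|Z|>\sigma\log(200/\beta)]\le\beta/100$. There are $w\operatorname{poly}(\Gamma)$ counters, each of $O(\Gamma)$ bits. ∎

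### 4.4 The upper bounds

We first give both algorithms with free random blocks. We leave room in the parameters for a total-variation error of one hundredth of the $\delta$ passed to SketchSum.

**Deterministic error.** Assume (1) and $\delta>0$. Run SketchSum with privacy and failure parameters $\delta_1=\beta_1=\delta/10$. Since $\delta\le\varepsilon^2$, we have $T=O(B)$.

Also keep the exact sum $S(D)$ and the following certificates. For each power of two $j\le n$, sample users independently at rate $\min\{1,\Gamma/j\}$. Deal the sample cyclically into $\lceil\Gamma^2\varepsilon n/g\rceil$ groups, and keep each group's size and total. Let $\hat m$ be the maximum of $1$ and the average totals of all nonempty groups and cells. For every value of the random blocks,
$$\hat m\le m(D). \tag{10}$$

Outside a rare event, the sample for each $j$ has at most $6n\Gamma/j$ members and includes one of the $j$ largest users. Its groups then have size at most $1+6g/(\Gamma\varepsilon j)$. Rounding an arbitrary $j\in[n]$ down to a power of two gives
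$$x_{[j]}\le\hat m\Big(1+\frac{12g}{\Gamma\varepsilon j}\Big),\qquad\text{and hence}\qquad S_k(D)\le\hat m\,(k+g/\varepsilon).$$
A cell's norm is at most its total, so $\nu\le g\hat m$ when all cells have at most $g$ users. Thus (9) is at most $C_2\,gB\hat m/\varepsilon$ for a universal $C_2$.

For $\rho\ge C_2B$, take $g=\min\{n,\lfloor\rho/(C_2B)\rfloor\}$. Project the output onto
$$[\,S(D)-\rho\hat m/\varepsilon,\ S(D)+\rho\hat m/\varepsilon\,].$$
By (10), the ratio is at most $\rho$ on every execution. The projection, together with the reserved error, changes the output law by at most $\delta_1$ in total variation. The algorithm is therefore $(\varepsilon,\delta)$-private, because $\delta_1/4+(1+e)\delta_1\le\delta$. Its counters occupy $(1+\varepsilon n/\rho)\operatorname{poly}(\Gamma)$ bits.

**Positive failure probability.** First suppose $\rho\ge CA$. Run SketchSum with $\beta_1=\beta/2$, $\delta_1=\varepsilon\beta/(4nU)$ and
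$$g=\min\big\{n,\ \max\{1,\lfloor(\rho/(C\Gamma))^2\rfloor\}\big\}.$$
Since $\nu\le\sqrt g\,m(D)$, the error in (9) is $O(\sqrt g\,T)\,m(D)/\varepsilon$. If $g=1$, then $L=L_U$ and $T=O(A)$. If $g>1$, then $\sqrt g\,T\le\rho/C$. For large $C$, the ratio is at most $\rho/2$ in both cases. The counters occupy $(1+\varepsilon n/\rho^2)\operatorname{poly}(\Gamma)$ bits.

Now apply the standard conversion to pure privacy (see [BGMZ23]). Round to the nearest member of $\{0,\dots,nU\}$, which at most doubles the error. With probability $\beta/2$, replace the result by a uniform member of this set. Each output receives additional mass at least $\beta/(4nU)\ge\delta_1/(e^\varepsilon-1)$, which absorbs the additive privacy term. The result is $(\varepsilon,0)$-private and has ratio $\rho$ at failure probability $\beta$.

In the remaining case $CB\le\rho<CA$, use the deterministic-error algorithm. Here $\log(1/\delta)=O(A)$ and $\rho=O(A)$, so its memory has the form claimed in Theorem 1.1(b).

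It remains to store the randomness. We follow the use of Nisan's generator in [Ind06, JW18].

**Lemma 4.6 (Storing the randomness).** *In either algorithm, the random blocks can be generated from a stored seed. This multiplies the memory bound by $\operatorname{poly}(\Gamma)$ and changes each output law by at most $\delta_1/100$ in total variation.*

*Proof.* Call the final counters, together with the integers $X_t$ for all $L+1$ thresholds, the *summary*. The output is obtained from the summary and fresh noise. Let $s_0\ge\Gamma$ bound the lengths of the summary and of one block. It can be taken within a factor $\operatorname{poly}(\Gamma)$ of the counter memory.

Fix $D$ and a candidate summary. A program reading the users' blocks once, in order, can verify the candidate with $O(s_0)$ bits. It accumulates the counters, using the current sizes to deal users into cells and groups. It also accumulates each $X_t$. This is possible because the term of user $i$ is determined by $x_i$, its block and the candidate counters.

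Apply Fact 2.2 with error at most $2^{-2s_0}$ and sum over candidates. The law of the summary changes by at most $2^{-s_0}\le\delta_1/100$. The streaming algorithm stores the seed and regenerates blocks whenever it needs them. ∎

Inequality (10) holds for every seed, so deterministic accuracy is preserved. This proves Theorems 1.1(b) and 1.2(b).

### 4.5 The lower bound for positive failure probability

For the rest of the paper, assume (1) and $1\le\rho\le U/320$. Put
$$r=\lfloor1/\varepsilon\rfloor,\qquad a=\rho/\varepsilon\le2r\rho .$$
Then $r\varepsilon\le1$ and $r\delta\le1/10$. We form disjoint *teams* of $r$ users and ignore any users left over.

*Proof of Theorem 1.1(a).* Let $d=\lfloor n/(3r)\rfloor$ and $M=\lceil5\rho\rceil$. We may assume $d\ge10M$, since otherwise $\varepsilon n/\rho^2=O(1)$ and the bound is vacuous. Form $3d$ teams. To *insert* a team is to give one unit update to each of its members.

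Let $\mathcal N$ be the random stream that inserts a uniformly random sequence of $2d$ distinct teams. Its sum is $2rd$ and its maximum is one. Since $rM>2a$, the intervals
$$I_j=[\,r(2d-jM)-a,\ r(2d-jM)+a\,],\qquad j=0,\dots,10,$$
are disjoint. On $\mathcal N$, the output lies in $I_0$ with probability at least $2/3$. Hence some $I_j$ with $j\ge1$ has probability at most $1/30$. Fix this $j$, and put $P=jM\le\min\{d,U\}$.

Consider a $P$-player instance of Fact 2.1 on $[d]$. The players announce the sizes of their sets and draw a public uniform permutation $\pi$ of the $3d$ teams. In turn, each inserts the images of its elements under $\pi$. This makes at most $d+P-1\le2d$ insertions. The last player appends $\pi(d+1),\pi(d+2),\dots$ until there are exactly $2d$. The players simulate the algorithm on this stream by passing its state, using public coins for its random string.

If the sets are disjoint, the stream has law $\mathcal N$. The output lies in $I_j$ with probability at most $1/30$.

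If they intersect, one team is inserted $P$ times. Erasing its $r$ users leaves a stream with maximum one and sum $r(2d-P)$. On that stream, $I_j$ has probability at least $2/3$. By (2), on the actual stream it has probability at least
$$\frac2{3e}-\frac1{10}>\frac18 .$$

A constant number of repetitions therefore decides disjointness with $O(P(ps+\log n))$ bits. Fact 2.1 gives $ps+\log n=\Omega(d/P^2)=\Omega(\varepsilon n/\rho^2)$. ∎

### 4.6 The lower bound for deterministic error

For $\mathcal C\subseteq\mathbb Z^d$ and $v\in\mathcal C$, call a direction $i$ *$M$-exposed at $v$* if no point of $\mathcal C$ is within $\ell_\infty$-distance one of $v-Me_i$.

**Lemma 4.7 (Exposed sets are sparse).** *Let $d,M,Q$ be positive integers. Suppose every point of $\mathcal C\subseteq[Q]^d$ has at least $d/2$ directions that are $M$-exposed. Then*
$$|\mathcal C|\le(Q+1)^d\,e^{-d/(20M)}.$$

*Proof.* For $I\subseteq[d]$, let $\mathcal C_I=\mathcal C+\{0,1\}^I$, where the added vector is zero outside $I$. We show that if $|I|\le d/4$, then some $i\notin I$ satisfies
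$$|\mathcal C_{I\cup\{i\}}|\ge\Big(1+\frac1{4M}\Big)|\mathcal C_I|. \tag{11}$$

Write a point of $\mathcal C_I$ as $z=v+y$, with $v\in\mathcal C$ and $y\in\{0,1\}^I$. If $i$ is exposed at $v$, then $z-Me_i\notin\mathcal C_I$. Otherwise $z-Me_i=v'+y'$, and $v'-(v-Me_i)=y-y'$ has $\ell_\infty$-norm at most one.

Each $z$ has at least $d/4$ such directions outside $I$. By averaging, there is one $i\notin I$ for which at least $|\mathcal C_I|/4$ points $z$ satisfy $z-Me_i\notin\mathcal C_I$.

Partition $\mathcal C_I$ into maximal runs of consecutive points in direction $i$. Each of the points just counted is among the first $M$ points of its run. There are thus at least $|\mathcal C_I|/(4M)$ runs. Adding $\{0,e_i\}$ creates one new point per run, which proves (11).

Starting from $I=\emptyset$, apply (11) at least $d/4$ times. The resulting set lies in $[Q+1]^d$. The lemma follows from $\log(1+1/(4M))\ge1/(5M)$. ∎

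*Proof of Theorem 1.2(a).* We may assume $\rho\le\varepsilon n$, since otherwise the bound is vacuous. Form $d=\lfloor n/r\rfloor$ teams, and put
$$M=\lceil7\rho\rceil,\qquad Q=40M\le U .$$
Then $rM>3a$. For $v\in[Q]^d$ and $i\in\{0,\dots,d\}$, define two sequences of updates, each listing the users in increasing order.

- The sequence $\phi(v)$ adds $v_j$ to every member of team $j$.
- The sequence $\psi(v,i)$ adds $1-v_j+M\,\mathbf 1[j=i]$ to every member of team $j$.

After $\phi(v)\psi(v,0)$, every team member has total one. The output is therefore at most $rd+a$ almost surely. For $i\ge1$, the stream $\phi(v)\psi(v,i)$ differs from this one only in the updates of $r$ users. By (2), its output exceeds $rd+a$ with probability at most $e/10<0.3$.

Only finitely many streams have at most two updates per user, and the algorithm is almost surely accurate on all of them. We can thus fix its random string so that both of the following hold.

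1. It is accurate on every such stream.
2. At least seven tenths of the pairs $(v,i)\in[Q]^d\times[d]$ are *good*, meaning that the output on $\phi(v)\psi(v,i)$ is at most $rd+a$.

At least two fifths of the vectors $v$ then have $d/2$ or more good directions. Classify these vectors by the state after $\phi(v)$ and by $\sum_jv_j$. Some class $\mathcal C$ has size
$$|\mathcal C|\ge\frac25\cdot\frac{Q^d}{2^s\,dQ}. \tag{12}$$

We claim that every good direction $i$ of $v\in\mathcal C$ is $M$-exposed. Suppose instead that $v'\in\mathcal C$ satisfies $\|v'-(v-Me_i)\|_\infty\le1$. Consider the spliced stream $\phi(v')\psi(v,i)$. The common totals of its teams form the vector
$$v'-v+Me_i+\mathbf 1\in\{0,1,2\}^d .$$
It is thus a valid stream with $m(D)\le2$. Since $v$ and $v'$ have equal coordinate sums, $S(D)=r(d+M)$. Accuracy forces its output to be at least
$$r(d+M)-2a>rd+a .$$
But $\phi(v')$ and $\phi(v)$ have the same length and lead to the same state. The output therefore equals that on $\phi(v)\psi(v,i)$, contradicting goodness.

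Lemma 4.7 now gives
$$|\mathcal C|\le Q^d\exp\Big(\frac dQ-\frac d{20M}\Big)=Q^de^{-d/(40M)}.$$
Comparing with (12) yields $s\log2\ge d/(40M)-\log(5dQ/2)$. Finally, $d\ge\varepsilon n/2$, $M\le8\rho$ and $dQ=O(n^2)$. ∎

### 4.7 Conclusion

Sections 4.4–4.6 prove Theorems 1.1 and 1.2. Each pair of bounds agrees, up to polylogarithmic factors, throughout the range in which both parts apply. The proof of Theorem 1.2(a) uses both deletions and the restriction to one pass. We do not determine the cost of deterministic error when either is dropped.

## References

[AKMV19] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*, 2019.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

[BGMZ23] J. Blocki, E. Grigorescu, T. Mukherjee, and S. Zhou. How to make your approximation algorithm private. *APPROX/RANDOM*, 2023. arXiv:2210.03831.

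[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[DLF+24] W. Dong, Q. Luo, G. Fanti, E. Shi, and K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. *CCS*, 2024.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DSWZ23] I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou. On differential privacy and adaptive data analysis with bounded space. *EUROCRYPT*, 2023.

[DY23] W. Dong and K. Yi. Universal private estimators. *PODS*, 2023.

[ELM26] A. Epasto, X. Lyu, and P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[Gro09] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

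[HLY21] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. *NeurIPS*, 2021.

[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3), 2006.

[INW22] P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. *SODA*, 2022. arXiv:2111.03953.

[IW05] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[Jay09] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX/RANDOM*, 2009.

[JW18] R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.

[KLN+11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[KV18] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.

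[New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

[Nis92] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

[Rate26] *The Instance-Optimal Rate for Bounded Summation under Approximate Differential Privacy.* Manuscript produced by R. Peng's automated research pipeline, September 1, 2026.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[Tět24] J. Tětek. Additive noise mechanisms for making randomized approximation algorithms differentially private. *APPROX/RANDOM*, 2024.
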